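# Random Points in Isotropic Convex Sets, One Point at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bourgain proved that $C(\delta)\,n(\log n)^3$ independent uniform points in an isotropic symmetric convex body in $\mathbb R^n$, $n\ge2$, reproduce its inertia tensor within a factor $1\pm\delta$, with probability greater than $1-\delta$. We give a short proof, with $(\log n)^2$ in place of $(\log n)^3$. It rests on the Brunn–Minkowski inequality and the formula for the inverse of a rank-one perturbation.

This note gives an elementary proof of the following statement.

**Proposition.** *Let $n\ge 2$, and let $K\subset\mathbb R^n$ be a centrally symmetric convex body of volume $1$ such that*

$$\int_K\langle x,y\rangle^2\,dx=L^2|y|^2\qquad\text{for all }y\in\mathbb R^n. \tag{1}$$

*Let $0<\delta<1$, and let $x_1,\dots,x_m$ be independent and uniformly distributed in $K$, with*

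$$m>C(\delta)\,n(\log n)^2. \tag{2}$$

*Then the event*

$$(1-\delta)L^2<\frac1m\sum_{i=1}^m\langle x_i,y\rangle^2<(1+\delta)L^2\qquad\text{for all }y\in S^{n-1} \tag{3}$$

*has probability greater than $1-\delta$.*

Since $\log n\ge\log 2$, this contains Bourgain's theorem [6]. The exponent $2$ is due to Rudelson [13], and the logarithm was later removed in [2], so only the proof is offered as new. It simplifies the barrier method of Batson, Spielman and Srivastava [4], which Srivastava and Vershynin [14] brought to this problem. The closing remarks compare it with earlier proofs and are not needed for the argument.

Put $X=x/L$, with $x$ uniform in $K$, and $X_i=x_i/L$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $v\otimes v$ for the matrix $vv^T$, and $A\succ0$ when the symmetric matrix $A$ is positive definite.

Convexity enters only through a classical moment bound, going back to Borell [5]. We include its proof.

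**Lemma 1.** *There is an absolute constant $\kappa\ge1$ such that, for all positive semidefinite $G$ and all $p\ge2$,*

$$\mathbb E\langle GX,X\rangle=\operatorname{tr}G,\qquad \|\langle GX,X\rangle\|_p\le\kappa p^2\operatorname{tr}G. \tag{4}$$

*Proof.* By the spectral theorem and the triangle inequality, it suffices to take $G=y\otimes y$ with $|y|=1$. The identity is then (1).

For $t\ge0$ let $K_t=\{x\in K:\langle x,y\rangle\ge tL\}$ and $g(t)=\mathbb P(|\langle X,y\rangle|\ge t)=2\operatorname{vol}K_t$. For $0<\lambda\le1$ we have $(1-\lambda)K_0+\lambda K_t\subset K_{\lambda t}$, so $g(t)^\lambda\le g(\lambda t)$ by the Brunn–Minkowski inequality. Chebyshev's inequality gives $g(2)\le 1/4$, whence $g(t)\le 2^{-t}$ for $t\ge2$. Thus $g(t)\le4\cdot2^{-t}$ for all $t\ge 0$, and

$$\mathbb E|\langle X,y\rangle|^{2p}\le 4\,\Gamma(2p+1)(\log2)^{-2p}\le(\kappa p^2)^p.\qquad\square$$

Now fix $0<\varepsilon\le1$ and $p\ge2$, and set $M=64\kappa^2(\varepsilon^{-1}+p^2)$. For a symmetric matrix $A$ define

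$$\Phi(A)=\begin{cases}\min\,(1,\;M\operatorname{tr}A^{-1})&\text{if }A\succ0,\\ 1&\text{otherwise.}\end{cases} \tag{5}$$

The next lemma measures the effect of one random point on $\Phi$.

**Lemma 2.** *For every symmetric matrix $A$ and each sign $s=\pm1$,*

$$\mathbb E\,\Phi\big(A+(s+\varepsilon)I-sX\otimes X\big)\le\Phi(A)+e^{-p}. \tag{6}$$

*Proof.* As $\Phi\le1$, we may assume $\Phi(A)<1$. Then $A\succ0$ and $\operatorname{tr}A^{-1}<1/M$, so all eigenvalues of $A$ exceed $2$. Hence $B=A+(s+\varepsilon)I\succeq A/2$, and $G=B^{-1}$ satisfies $\operatorname{tr}G\le2/M$.

Put $q=\langle GX,X\rangle$. We claim that, for every value of $X$,

$$\Phi(B-sX\otimes X)\le M\big(\operatorname{tr}G+(s+2q)|GX|^2\big)+\mathbf 1_{\{q>1/2\}}. \tag{7}$$

If $q>1/2$, then $s+2q>0$ and the right side is at least $1$. If $q\le1/2$, then $B-sX\otimes X\succ0$, because $\langle X,y\rangle^2\le q\langle By,y\rangle$ by Cauchy–Schwarz. Multiplying out verifies the Sherman–Morrison formula

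$$(B-sX\otimes X)^{-1}=G+\frac{s}{1-sq}\,GX\otimes GX .$$

Since $\frac{s}{1-sq}=s+\frac{q}{1-sq}\le s+2q$, taking traces proves (7).

Apply Lemma 1 to $G$ and $G^2$. It gives $\mathbb E|GX|^2=\operatorname{tr}G^2$ and, with the Cauchy–Schwarz and Markov inequalities,

$$\mathbb E\big(2q|GX|^2\big)\le32\kappa^2\operatorname{tr}G\,\operatorname{tr}G^2\le\frac{64\kappa^2}{M}\operatorname{tr}G^2\le\varepsilon\operatorname{tr}G^2, \tag{8}$$

$$\mathbb P(q>1/2)\le(2\|q\|_p)^p\le(4\kappa p^2/M)^p\le e^{-p}. \tag{9}$$

So the right side of (7) has mean at most $M\big(\operatorname{tr}G+(s+\varepsilon)\operatorname{tr}G^2\big)+e^{-p}$.

Finally, $\frac1b+\frac{b-a}{b^2}\le\frac1a$ for $a,b>0$, by the convexity of $1/t$. Summing over the eigenvalues $a$ of $A$, with $b=a+s+\varepsilon$, gives

$$\operatorname{tr}G+(s+\varepsilon)\operatorname{tr}G^2\le\operatorname{tr}A^{-1}. \tag{10}$$

As $M\operatorname{tr}A^{-1}=\Phi(A)$, this proves (6). $\square$

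Applying Lemma 2 to each point in turn yields the result, in a quantitative form.

**Proposition.** *Let $K$, $\delta$ and $x_1,\dots,x_m$ be as above, but with any $m\ge3$. The probability that (3) fails is at most*

$$C\,\frac nm\left(\frac1{\delta^2}+\frac{(\log m)^2}{\delta}\right), \tag{11}$$

*where $C$ is an absolute constant. Under (2), with $C(\delta)$ large enough, this is less than $\delta$.*

*Proof.* Take $\varepsilon=\delta/2$ and $p=2\log m$. For $s=\pm1$ define

$$A_0=\varepsilon mI,\qquad A_k=A_{k-1}+(s+\varepsilon)I-sX_k\otimes X_k .$$

Then

$$A_m=\delta mI-s\sum_{i=1}^m(X_i\otimes X_i-I),$$

so (3) says exactly that $A_m\succ0$ for both signs. Since $X_k$ is independent of $A_{k-1}$, Lemma 2 gives $\mathbb E\,\Phi(A_k)\le\mathbb E\,\Phi(A_{k-1})+m^{-2}$. Therefore

$$\mathbb P(A_m\not\succ0)\le\mathbb E\,\Phi(A_m)\le\Phi(A_0)+\frac1m\le\frac{Mn}{\varepsilon m}+\frac1m. \tag{12}$$

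Adding the bounds for the two signs gives (11).

With $t=m/n$, the quantity (11) is at most $2C\delta^{-2}\big(1+(\log n)^2+(\log t)^2\big)/t$. As $n\ge2$, this is less than $\delta$ whenever $t>C(\delta)(\log n)^2$ and $C(\delta)$ is large enough. $\square$

**Remark 1.** If one is willing to quote Paouris' inequality [12], the same proof removes the logarithm. In the form of [1, Theorem 2], the inequality states that for every log-concave random vector $Y$ and every $r\ge1$,

$$(\mathbb E|Y|^r)^{1/r}\le C\Big(\mathbb E|Y|+\sup_{|y|=1}\|\langle Y,y\rangle\|_r\Big).$$

Take $Y=G^{1/2}X$ and $r=2p$, and use Lemma 1 for the supremum. With an absolute constant $\kappa_1\ge1$, and $\|G\|$ the operator norm, we get

$$\|q\|_p\le\kappa_1\big(\operatorname{tr}G+p^2\|G\|\big)\qquad\text{for all }p\ge2. \tag{13}$$

Put $c=1/(4e\kappa_1)$, and now define $\Phi$ with $M=(64\kappa^2+24c^{-2})/\varepsilon$. In the proof of Lemma 2 we then have $\|G\|\le\operatorname{tr}G\le2/M\le c/4$. So (13) applies with $p=(c/\|G\|)^{1/2}$ and gives $\|q\|_p\le1/(2e)$. In place of (9) we obtain

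$$\mathbb P(q>1/2)\le e^{-p}\le24p^{-4}\le24c^{-2}\operatorname{tr}G^2 .$$

Together with the first two inequalities in (8), this bounds the mean of the right side of (7) by

$$M\operatorname{tr}G+(Ms+64\kappa^2+24c^{-2})\operatorname{tr}G^2=M\big(\operatorname{tr}G+(s+\varepsilon)\operatorname{tr}G^2\big)\le\Phi(A).$$

Thus (6) holds with no error term, and the term $1/m$ disappears from (12). Hence (3) fails with probability at most $Cn/(\delta^2m)$. At a fixed confidence level this recovers the sample size $Cn/\delta^2$ of Adamczak, Litvak, Pajor and Tomczak-Jaegermann [2]. Their bound on the failure probability is much stronger in high dimension.

**Remark 2.** Bourgain's proof combines a net on the sphere, a truncation, and a decoupling estimate for all subsets of the sample. Rudelson's uses symmetrization and the noncommutative Khintchine inequality. The shortest later proofs known to us first establish a matrix concentration inequality. It comes from the Golden–Thompson inequality [3, 11], from Lieb's concavity theorem [15], or from trace inequalities for high matrix powers [10, 16]. To apply it, one then truncates the sample or estimates $\max_i|x_i|$. The proof of the Proposition uses none of these steps. Its only computation with noncommuting matrices is the rank-one inversion.

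The potential $\operatorname{tr}A^{-1}$, its update by the Sherman–Morrison formula, and shift estimates such as (10) come from [4]. Their use for independent samples, and the reduction of quadratic forms to linear ones in Lemma 1, are in [14]. That paper holds the potential fixed and estimates the random shift of the barrier needed to do so, and [7, 17] refine this approach. It leads to a nonlinear inverse problem, which [14] solves separately for the two ends of the spectrum. The upper end there needs tail bounds for marginals of every dimension, supplied for convex bodies by Paouris' inequality.

Here the shift is fixed and the potential is controlled only in expectation. Control in expectation also appears in the sparsification algorithms of [8, 9], where the sampling law is adapted to keep each update small. Our points cannot be chosen in that way, and the cap in (5) takes the place of the adaptation. A point that comes too close to the barrier, or crosses it, costs at most $1$. This is why the single inequality (7) covers all points and both ends of the spectrum.

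**References**

[1] R. Adamczak, R. Latała, A. E. Litvak, K. Oleszkiewicz, A. Pajor and N. Tomczak-Jaegermann, *A short proof of Paouris' inequality*, Canad. Math. Bull. 57 (2014). Numbering as in arXiv:1205.2515.

[2] R. Adamczak, A. E. Litvak, A. Pajor and N. Tomczak-Jaegermann, *Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles*, J. Amer. Math. Soc. 23 (2010); and *Sharp bounds on the rate of convergence of the empirical covariance matrix*, C. R. Math. Acad. Sci. Paris 349 (2011).

[3] R. Ahlswede and A. Winter, *Strong converse for identification via quantum channels*, IEEE Trans. Inform. Theory 48 (2002).

[4] J. Batson, D. A. Spielman and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput. 41 (2012).

[5] C. Borell, *Convex measures on locally convex spaces*, Ark. Mat. 12 (1974).

[6] J. Bourgain, *Random points in isotropic convex sets*, in Convex Geometric Analysis, MSRI Publ. 34 (1998).

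[7] D. Chafaï and K. Tikhomirov, *On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence*, Probab. Theory Related Fields 170 (2018).

[8] M. B. Cohen, C. Musco and J. Pachocki, *Online row sampling*, arXiv:1604.05448.

[9] Y. T. Lee and H. Sun, *Constructing linear-sized spectral sparsification in almost-linear time*, Proc. FOCS 2015.

[10] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell and J. A. Tropp, *Matrix concentration inequalities via the method of exchangeable pairs*, Ann. Probab. 42 (2014).

[11] R. I. Oliveira, *Sums of random Hermitian matrices and an inequality by Rudelson*, Electron. Commun. Probab. 15 (2010).

[12] G. Paouris, *Concentration of mass on convex bodies*, Geom. Funct. Anal. 16 (2006).

[13] M. Rudelson, *Random vectors in the isotropic position*, J. Funct. Anal. 164 (1999).

[14] N. Srivastava and R. Vershynin, *Covariance estimation for distributions with $2+\varepsilon$ moments*, Ann. Probab. 41 (2013).

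[15] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012).

[16] J. A. Tropp, *The expected norm of a sum of independent random matrices: an elementary approach*, arXiv:1506.04711.

[17] M. Webb and M. Lynch-Davies, *Sharp tail bounds for the extreme singular values of sub-Gaussian matrices*, arXiv:2612.40048.
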